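\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\Lsq}{L_{\rm sq}}
\DeclareMathOperator{\spect}{spect}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Spectral tests for minimality]
{Minimal realization, static output feedback and matrix completion:
a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Alpay and Lewkowicz which
characterizes minimality of a state space realization by static output
feedback and by the spectrum of the realization matrix. An explicit gain
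of low rank removes any one eigenvalue of the state matrix, and so a
generic product of two thin matrices removes them all. The two factors
also reduce the system to a square one.

One of the four conditions of the theorem needs an amendment: the square
realization in it must be suitably chosen. A generic choice works, and an
example with three states shows that a prescribed one may fail.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Consider a $p\times m$-valued rational function with a state space
realization
\begin{equation}\label{eq:real}
F(s)=C(sI-A)^{-1}B+D,\qquad\qquad
L=\left(\begin{array}{c|c}A&B\\ \hline C&D\end{array}\right),
\end{equation}
where $A\in\C^{n\times n}$, $B\in\C^{n\times m}$, $C\in\C^{p\times n}$,
$D\in\C^{p\times m}$ and $n\geq1$. The realization is {\em minimal} if $F$
has none with a smaller $n$. Throughout, $\lambda_1,\ldots,\lambda_q$ are
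the distinct eigenvalues of $A$, and
\[
\alpha:=\max_j\,\dim\ker(A-\lambda_jI).
\]

Alpay and Lewkowicz \cite[Theorem 1.2]{AL} gave three spectral tests for
minimality. Our aim is to derive them directly from the textbook
Popov--Belevitch--Hautus (PBH) test, see e.g.
\cite[Theorems 6.2-3, 6.2-6]{Ka}: $L$ is minimal if and only if, for
$j=1,\ldots,q$,
\begin{equation}\label{eq:PBH}
\ker(A-\lambda_jI)\cap\ker C=\{0\},\qquad
\ker(A-\lambda_jI)^*\cap\ker B^*=\{0\}.
\end{equation}
No other result of system theory is used.

To have a spectrum, the realization matrix must be square. A
{\em squaring of size $r$} is a pair $T_b\in\C^{m\times r}$,
$T_c\in\C^{r\times p}$. Given such a pair, put
\[
\hat B:=BT_b,\qquad \hat C:=T_cC,\qquad
\Lsq(\Delta):=\begin{pmatrix}A&\hat B\\ \hat C&\Delta\end{pmatrix},
\quad\Delta\in\C^{r\times r}.
\]
Then $\Lsq:=\Lsq(T_cDT_b)$ realizes $T_cF(s)T_b$. We call the squaring
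{\em faithful} if minimality of $L$ implies that of $\Lsq$. The square
realizations used in \cite{AL} all come from faithful squarings. They are
$L$ itself when $m=p$, the matrix $L$ padded with zero rows or columns, and
the reductions to size $\alpha$ which preserve minimality.

A property of matrices is {\em generic} if it holds outside the zero set of
a non-zero polynomial in their entries. A product of non-zero polynomials is
non-zero, so finitely many generic properties can be met simultaneously.
They can even be met by real matrices, since a non-zero polynomial does not
vanish at all real points.

The first result contains the reduction to size $\alpha$ of
\cite[Proposition 1.1]{AL}.

\begin{proposition}\label{P:square}
Let $L$ be minimal and let $r\geq\alpha$. For a generic squaring of size
$r$, the matrices $T_b$, $T_c$ have full rank and
\begin{equation}\label{eq:key}
\spect(A)\cap\spect(A+\hat B\hat C)=\emptyset.
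\end{equation}
For such a squaring $\Lsq$ is minimal, and $\hat B$, $\hat C$ have rank at
least $\alpha$.
\end{proposition}

Static output feedback with gain $K\in\C^{m\times p}$, applied to $F(s)-D$,
replaces $A$ by $A+BKC$. The main result reads as follows.

\begin{theorem}\label{T:main}
Let $L$ be a realization as in \eqref{eq:real} and fix an integer
$r\geq\alpha$, for instance $r=\alpha$. Then {\rm (i)--(iv)} are equivalent.
\begin{itemize}
\item[(i)] $L$ is minimal.

\item[(ii)] Some $K\in\C^{m\times p}$ satisfies
\begin{equation}\label{eq:ii}
\spect(A)\cap\spect(A+BKC)=\emptyset.
\end{equation}

\item[(iii)] For some squaring of size $r$, with $T_b$, $T_c$ of full rank,
and all sufficiently small $\epsilon>0$,
\begin{equation}\label{eq:iii}
\spect(A)\cap\bigcap_{j=1}^q\spect
\begin{pmatrix}A&\hat B\\ \hat C&(\lambda_j-\epsilon)I\end{pmatrix}
=\emptyset.
\end{equation}

\item[(iv)] For a faithful squaring of any size $k$, fixed arbitrarily in
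advance (e.g. $\hat B=B$, $\hat C=C$ when $m=p$),
\begin{equation}\label{eq:iv}
\spect(A)\cap\bigcap_{\Delta\in\C^{k\times k}}\spect
\begin{pmatrix}A&\hat B\\ \hat C&\Delta\end{pmatrix}=\emptyset.
\end{equation}
\end{itemize}
Moreover, {\rm (i)} follows as soon as \eqref{eq:iii} holds for one squaring
and one $\epsilon$. If {\rm (i)} holds, then a generic $K$ serves in
{\rm (ii)}, a generic squaring serves in {\rm (iii)}, and in {\rm (iv)} a
single generic $\Delta$ already makes the intersection empty.
\end{theorem}

Items (i), (ii) and (iv) are those of \cite{AL}. Item (iii) is amended in
one respect. In \cite{AL} the squaring is prescribed: $T_b=T_c=I$ if $m=p$
and $B$, $C$ have full rank, and otherwise a reduction to size $\alpha$. By
Theorem \ref{T:main}, that condition does imply minimality. The converse,
however, is {\em false}, see Example \ref{E:counter}. So the freedom to
choose the squaring cannot be dropped. Observation \ref{O:exact} determines
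exactly which squarings may be used.

Section \ref{sec:motivation} discusses earlier work and presents the
example. Proposition \ref{P:square} is proved in Section \ref{sec:square}
and Theorem \ref{T:main} in Section \ref{sec:proof}. Neither proof depends
on Section \ref{sec:motivation}.

\section{Motivation}\label{sec:motivation}

We indicate what is borrowed and where the argument is shortened.
\medskip

{\bf 1. Output feedback and fixed modes.}\quad
That almost every gain moves all the poles of a minimal system goes back to
Davison and Wang \cite{DW}; see also \cite[Lemmas 4, 5]{AR}. The equivalence
of (i) and (ii) also follows from the one-channel case of the rank test for
fixed modes of Anderson and Clements \cite{AC}. That test was first proved
with matrix pencils, and later by Liu and Morse \cite{LM} with the matroid
intersection theorem. Another route is the formula
\[
\max_K\,\rank(M+BKC)=\min\left\{\rank\begin{pmatrix}M&B\end{pmatrix},\
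\rank\begin{pmatrix}M\\ C\end{pmatrix}\right\},
\]
see Tian and Cheng \cite{TC}, and \cite{Ti} for gains of prescribed rank.

Thus the existence of a gain removing a given eigenvalue is well known. In
Lemma \ref{L:gain} we bypass these results by writing such a gain down and
checking it in a few lines. The principle behind it, that a singular matrix
becomes invertible when a term of complementary row and column spaces is
added, is also known, see e.g. \cite{Ri}, \cite{EN}, \cite{Oi}. Passing
from one eigenvalue to all of them by multiplying polynomials is a standard
device.
\medskip

{\bf 2. Square realizations and matrix completion.}\quad
The tests (iii), (iv), and their link with feedback through a Schur
complement, are taken from \cite{AL}; see also \cite{AL0}. The proof in
\cite{AL} is the only earlier one we know which addresses the whole theorem.
It first constructs $T_b$ and $T_c$ separately, from the Jordan form of $A$
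and block echelon forms of $B$ and $C$. It then estimates
$A+\eta\hat B\hat C$ for large $\eta$.

We reverse this order. The gain comes first, already factored as
$K=T_bT_c$, and we let the two factors vary. Minimality of $\Lsq$ is then a
consequence of \eqref{eq:key}. Canonical forms and estimates disappear, and
one choice of $T_b$, $T_c$ yields the reduction, (ii) and (iii) together.
\medskip

{\bf 3. Scalar gains.}\quad
A minimal square system may have an eigenvalue which is common to all the
matrices $A+\eta BC$. Xue and Roy \cite{XR} gave examples, under the name of
network-invariant modes. They also noted that such modes vanish once a gain
satisfying \eqref{eq:ii} is inserted between $B$ and $C$
\cite[Lemma 7]{XR}; our derivation of (iii) uses the same idea. The next
example exhibits such a mode in a system which already has size $\alpha$.

\begin{example}\label{E:counter}
For $d\in\C$ let
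\[
L_d=\left(\begin{array}{c|c}A&B\\ \hline C&dI_2\end{array}\right)=
\left(\begin{array}{ccc|cc}
0&0&0&0&1\\
0&1&0&1&0\\
0&0&1&0&1\\ \hline
1&1&0&d&0\\
0&0&1&0&d
\end{array}\right).
\]
Here $m=p=\alpha=2$, and $B$, $C$ have full rank. The first row of $B$ and
the first column of $C$ are non-zero, and the rest of each is $I_2$. So
\eqref{eq:PBH} holds at both eigenvalues, $0$ and $1$, and $L_d$ is minimal.
Nevertheless,
\[
L_d\,(1-d,\,-1,\,0,\,1,\,0)^T=0\qquad\text{for every } d.
\]
Hence, with $T_b=T_c=I_2$, the intersection in \eqref{eq:iii} contains $0$
for every $\epsilon$.

Similarly, $A+\eta BC$ annihilates $(1+\eta,\,-\eta,\,0)^T$ for every
$\eta$, so the large gain step of \cite[Section 4]{AL} fails for this
squaring. Taking $d=0$ answers in the negative the question which closes
\cite[Section 2]{AL}: minimality does not force the spectra of $A$ and
$\left(\begin{smallmatrix}A&B\\ C&0\end{smallmatrix}\right)$ to be disjoint.

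On the other hand, take
$T_b=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and
$T_c=I_2$. The characteristic polynomial of $A+\hat B\hat C$ is then
$(s-1)^3-s$, and \eqref{eq:key} holds.
\qed
\end{example}

\section{Generic square realization}\label{sec:square}

Proposition \ref{P:square} rests on the following fact about matrices.

\begin{lemma}\label{L:gain}
Let $M\in\C^{n\times n}$ be singular, and suppose that
\[
\ker M\cap\ker C=\{0\},\qquad \ker M^*\cap\ker B^*=\{0\}.
\]
Let the columns of $X,Y\in\C^{n\times g}$ be bases of $\ker M$ and
$\ker M^*$, respectively. Then $M+BKC$ is invertible for
\[
K=(B^*Y)(CX)^*.
\]
\end{lemma}

\noindent{\bf Proof}\quad
Suppose $(M+BKC)v=0$ and put $w:=Y(CX)^*Cv\in\ker M^*$, so that
\[
Mv+BB^*w=0.
\]
Multiplying on the left by $w^*$ gives $\|B^*w\|^2=0$, and hence $w=0$.
Therefore $Mv=0$, say $v=Xz$. Also $(CX)^*Cv=0$, because the columns of $Y$
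are independent. Thus $\|Cv\|^2=z^*(CX)^*Cv=0$, and hence $v=0$.
\qed
\medskip

\noindent{\bf Proof of Proposition \ref{P:square}}\quad
Fix $j$. By \eqref{eq:PBH}, Lemma \ref{L:gain} applies to
$M=A-\lambda_jI$, with $g\leq\alpha\leq r$. It shows that the polynomial
\[
(T_b,T_c)\longmapsto\det(A-\lambda_jI+BT_bT_cC)
\]
does not vanish at
\[
T_b=\begin{pmatrix}B^*Y&0_{m\times(r-g)}\end{pmatrix},\qquad
T_c=\begin{pmatrix}CX&0_{p\times(r-g)}\end{pmatrix}^*.
\]
So each of the $q$ properties $\lambda_j\notin\spect(A+\hat B\hat C)$ is
generic. Having full rank is generic too, and the first claim follows.

By \eqref{eq:key}, $\hat C$ annihilates no eigenvector of $A$, and
$\hat B^*$ annihilates no eigenvector of $A^*$. This is \eqref{eq:PBH} for
$\Lsq$. In particular, each of $\hat C$, $\hat B^*$ is injective on a
subspace of dimension $\alpha$.
\qed
\medskip

The separate statements of \cite[Proposition 1.1]{AL} on controllable and on
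observable pairs are the cases $C=I_n$ and $B=I_n$, with $r=\alpha$.

\section{Proof of Theorem \ref{T:main}}\label{sec:proof}

For every squaring, every $\lambda\in\C$ and every invertible $E$, the Schur
complement formula gives
\begin{equation}\label{eq:schur}
\det\bigl(\Lsq(\lambda I-E)-\lambda I\bigr)
=\det(-E)\,\det\bigl(A+\hat BE^{-1}\hat C-\lambda I\bigr).
\end{equation}

\noindent(i) $\Longrightarrow$ (ii)\\
Take $K=T_bT_c$ from Proposition \ref{P:square}. In particular, the
polynomial $K\mapsto\prod_j\det(A+BKC-\lambda_jI)$ is non-zero, so a generic
$K$ serves as well.
\medskip

\noindent(i) $\Longrightarrow$ (iii)\\
Take a generic squaring as in Proposition \ref{P:square}. For each $j$,
\[
\det\bigl(\Lsq((\lambda_j-\epsilon)I)-\lambda_jI\bigr)
\]
is a polynomial in $\epsilon$. By \eqref{eq:schur} and \eqref{eq:key} it
does not vanish at $\epsilon=1$, so it has finitely many zeros. Hence, for
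all small $\epsilon>0$ and each $j$, the $j$-th spectrum in \eqref{eq:iii}
omits $\lambda_j$.
\medskip

\noindent(i) $\Longrightarrow$ (iv)\\
The given squaring is faithful, so $\Lsq$ is minimal. Apply
(i) $\Longrightarrow$ (ii) to $\Lsq$: for a generic $K\in\C^{k\times k}$,
and hence for an invertible one, no $\lambda_j$ is an eigenvalue of
$A+\hat BK\hat C$. By \eqref{eq:schur}, the polynomial
$\Delta\mapsto\det(\Lsq(\Delta)-\lambda_jI)$ does not vanish at
$\Delta=\lambda_jI-K^{-1}$. This proves \eqref{eq:iv}, and shows that a
generic $\Delta$ serves for all $j$ at once.
\medskip

\noindent(ii), (iii) or (iv) $\Longrightarrow$ (i)\\
Suppose that $L$ is not minimal. By \eqref{eq:PBH} there are $j$ and
$v\neq0$ such that either $Av=\lambda_jv$ and $Cv=0$, or
$v^*A=\lambda_jv^*$ and $v^*B=0$. In the first case
\[
(A+BKC)v=\lambda_jv,\qquad
\Lsq(\Delta)\begin{pmatrix}v\\0\end{pmatrix}
=\lambda_j\begin{pmatrix}v\\0\end{pmatrix}
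\]
for every $K$, every squaring and every $\Delta$. In the second case $v^*$
and $(v^*\ \ 0)$ are left eigenvectors of the same matrices, again for
$\lambda_j$. So the intersections in \eqref{eq:ii}, \eqref{eq:iii} and
\eqref{eq:iv} contain $\lambda_j$, whatever the gain, the squaring and
$\epsilon$.
\qed
\bigskip

We end by describing the squarings which may be used in (iii).

\begin{observation}\label{O:exact}
For a given squaring, {\rm (a)--(c)} are equivalent.
\begin{itemize}
\item[(a)] \eqref{eq:iii} holds for some $\epsilon>0$.
\item[(b)] \eqref{eq:iii} holds for all sufficiently small $\epsilon>0$.
\item[(c)] $\spect(A)\cap\spect(A+\eta\hat B\hat C)=\emptyset$ for some
$\eta\in\C$.
\end{itemize}
\end{observation}

\noindent{\bf Proof}\quad
Put $h_j(d):=\det(\Lsq(dI)-\lambda_jI)$. If (a) holds, none of the
polynomials $h_j$ is zero. If none is zero, then
$h_j(\lambda_j-\epsilon)\neq0$ for all $j$ and all small $\epsilon>0$. This
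gives (b), and hence (a). Finally, by \eqref{eq:schur} with $E=\eta^{-1}I$,
the polynomial $h_j$ is non-zero exactly when
$\eta\mapsto\det(A+\eta\hat B\hat C-\lambda_jI)$ is. The latter holds for
all $j$ exactly when (c) does.
\qed
\medskip

In particular, if $L$ is minimal and $m=p$, one may take $T_c=I$ and let
$T_b$ be any invertible gain satisfying \eqref{eq:ii}. Thus condition (iii),
as worded in \cite{AL} for square systems, holds after a generic change of
basis in the input space.

\end{document}
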